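# MAX SAT with cardinality constraint and $d$ occurrences per variable: beating $1-e^{-1}$ by order $\sqrt{(\ln d)/d}$

Claude

*Autonomous unpublished manuscript*

We study weighted MAX SAT in which at most $P$ variables may be true and each variable occurs in at most $d$ clauses. Clause lengths are unrestricted. For every fixed $d\ge2$ we give a randomized polynomial-time algorithm with expected performance guarantee $1-e^{-1}+c_1\sqrt{(\ln d)/d}$. For large $d$, the guarantee $1-e^{-1}+c_2\sqrt{(\ln d)/d}$ is impossible unless $NP\subseteq BPP$. Here $c_1,c_2$ are positive absolute constants. Both results hold, in particular, for maximum coverage with sets of size at most $d$.

## 1 Introduction

An instance of cardinality constrained MAX SAT (CC-MAX SAT) consists of clauses $C_j$ over variables $x_1,\dots,x_n$, nonnegative weights $w_j$, and an integer $P\le n$. The task is to make at most $P$ variables true so that the satisfied clauses have maximum weight. Without negations this is the maximum coverage problem, and a bound on the occurrences of a variable is a bound on the size of a set.

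Sviridenko [15] obtained the guarantee $1-e^{-1}$ for CC-MAX SAT by rounding a linear program. By a theorem of Feige [8], no larger constant is possible unless $P=NP$. The paper [15] ends by asking what can be gained when clauses are short; see [2, 13] for results in that direction. We ask the transposed question, in which clauses are arbitrary and each variable occurs at most $d$ times.

Without a cardinality constraint this question has been studied extensively. Håstad [10] showed how to beat a random assignment by $\Omega(1/d)$ for constraints of bounded arity. Trevisan [16] showed that hardness results survive the restriction to $d$ occurrences up to $O(1/\sqrt d)$. Barak et al. [1] achieved the advantage $\Omega(1/\sqrt d)$ for parity constraints of odd arity and for triangle-free instances. For MAX CUT, Buhai et al. [5] showed that the advantage over the Goemans–Williamson constant is $1/d$ up to logarithmic factors, the upper bound being a Unique Games hardness result.

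Much less is known under a cardinality constraint, even for maximum coverage with unit weights. Caragiannis and Monaco [6] obtained $5/6$ for $d=3$. For large $d$ we know of no advantage over $1-e^{-1}$ of larger order than the $1/d$ that the greedy algorithm gets from the integrality of its marginal gains. Other restrictions that allow an improvement are studied in [3, 9].

In this paper we show that the advantage has order
$$\varepsilon_d=\sqrt{(\ln d)/d}.$$
For fixed $d$, a randomized polynomial-time algorithm achieves $1-e^{-1}+c_1\varepsilon_d$ in expectation (Theorem 2). It allows arbitrary weights and arbitrary intersections between clauses, and it needs the bound $d$ only for occurrences in clauses without negations. For large $d$, only the constant $c_1$ can be improved unless $NP\subseteq BPP$ (Theorem 3). Thus the advantage exceeds the order $1/\sqrt d$ that limits the unconstrained problems above.

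The main ingredient is a rounding theorem for fractional covers that ignores the weights and helps every element simultaneously (Theorem 1). As in [1], one part of the solution is random and a second part responds to it while keeping its marginals. As in [5], the response is a soft shift of probabilities. To gain the factor $\sqrt{\ln d}$, however, the shift must be so strong that the loss from correlations in the second part can exceed the gain. We show that every such loss is, element by element, at most a constant multiple of the gain of another rounding. A random choice among the roundings then cancels the losses. The hardness proof combines the constructions of [8] and [16].

## 2 Linear relaxation and approximation algorithm

We may assume that $d$ exceeds a large absolute constant, since smaller values affect only $c_1$. Constants in $O(\cdot)$ are absolute, $\tilde O(\cdot)$ also hides fixed powers of $\ln d$, and $o(1)$ refers to $d\to\infty$, uniformly over instances.

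Let $I_j^+$ and $I_j^-$ index the unnegated and negated variables of $C_j$. After tautologies are discarded, these sets are disjoint. The relaxation is
$$\max\sum_j w_jz_j$$
subject to
$$z_j\le t_j:=\sum_{i\in I_j^+}y_i+\sum_{i\in I_j^-}(1-y_i),\qquad \sum_i y_i\le P,\qquad 0\le y_i,z_j\le1 .$$
Fix an optimal solution with $z_j=\min\{1,t_j\}$, and let $F^*$ be its value. By adding variables that occur nowhere we may assume $\sum_i y_i=P$.

The algorithm uses the following theorem, proved in Section 3. A family may contain empty or repeated sets, and repetitions count as different members.

**Theorem 1** *There is an absolute constant $c_3>0$ such that the following holds for all sufficiently large $d$. Let $\mathcal F$ be a finite family of sets of size at most $d$, with weights $y_S>0$. Suppose that $\sum_{S\ni u}y_S=1$ for every element $u$, and that $\sum_Sy_S=P$ is an integer with $P\ge d^6$. Then one can sample, in polynomial time, a multiset of at most $P$ members of $\mathcal F$ such that each $S$ has expected multiplicity at most $y_S$ and each element is covered with probability at least $1-e^{-1}+c_3\varepsilon_d$.*

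Call $C_j$ a *core* clause if it has no negations and $t_j\ge1/2$. The algorithm is as follows.

1. If $P<(4d)^6$, find an optimal assignment by enumeration and stop.

2. Apply the rounding of [15]. Draw $P$ indices independently, with probabilities $y_i/P$, and make the drawn variables true.

3. Divide $[0,P]$ into intervals of lengths $y_i$. For a core clause $C_j$, let $A_j$ be the union of the intervals of its variables. First shrink every $A_j$ of measure greater than 1 to measure 1. Then enlarge the others to measure 1, one at a time, using points that currently lie in fewer than $4d$ of these sets. Always remove or add the leftmost eligible points.

4. The endpoints created in Step 3 cut $[0,P]$ into pieces. Give a piece the set $\{j: A_j\text{ contains the piece}\}$, weighted by the length of the piece. Apply Theorem 1 with $4d$ in place of $d$. Make $x_i$ true if a piece of its interval is selected.

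5. Return the better of the assignments from Steps 2 and 4.

Step 3 can always be completed. Initially each point lies in at most $d$ sets $A_j$, so there are at most $2dP$ core clauses. During the enlargement, the points lying in $4d$ sets therefore have measure at most $P/2$, which leaves enough room. Each modification creates at most one new endpoint, so the number of pieces is polynomial.

We describe Poisson sampling and spectral decompositions in exact arithmetic. The spectral thresholds used below can be decreased by any factor between 1 and 2 without affecting the proofs. They can thus be kept away from the spectrum, and polynomially many bits of precision suffice.

## 3 Analysis of the algorithm

### 3.1 Preliminaries

Until Theorem 1 is proved, we fix a family satisfying its assumptions. For elements $u,v$ put $c(u,v)=\sum_{S\ni u,v}y_S$. A set is *drawn at $u$* if it is chosen among the members containing $u$ with probabilities $y_S$.

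**Kernels.** Functions on $\mathcal F$ have the inner product $\langle f,g\rangle=\sum_Sy_Sf(S)g(S)$. The indicator $1_u$ of the members containing $u$ is a unit vector. A *kernel* is a symmetric real function $\beta$ on $\mathcal F\times\mathcal F$. It acts by $(\beta f)(S)=\sum_Ty_T\beta(S,T)f(T)$. We write $\beta^2$ for the operator square and $\circ$ for the entrywise product.

Let $\delta_S$ equal $1/y_S$ at $S$ and zero elsewhere, so that $\beta\delta_S$ is row $S$ of $\beta$. We use three norms:
$$\|\beta\|_{\max}=\max_{S,T}|\beta(S,T)|,\qquad \|\beta\|_{\rm row}=\max_S\|\beta\delta_S\|,\qquad \|\beta\|_{\rm op}.$$
A kernel is *bounded* if all three are at most 1. We put
$$\langle\beta\rangle_u=\langle1_u,\beta1_u\rangle .$$
This is the mean of $\beta(S,T)$ for $S,T$ drawn independently at $u$.

By the Schur test, $\|\beta\|_{\rm op}$ is at most the largest *row sum* $\sum_Ty_T|\beta(S,T)|$. Hence a kernel with $\|\beta\|_{\max}\le1$ and row sums at most 1 is bounded.

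If $\beta$ is bounded and $\rho=\beta^2$, then $\rho$ and $\rho\circ\rho$ are bounded and positive semidefinite. We also write
$$\rho^u(S,S')=\sum_{T\ni u}y_T\beta(S,T)\beta(S',T).$$
Both $\rho^u$ and $\rho-\rho^u$ are positive semidefinite.

**Schemes.** A *scheme of intensity $\lambda$* is a random multiset $\mathcal R$ of members, samplable in polynomial time, such that each $S$ has expected multiplicity at most $\lambda y_S$ and
$$E\max\{0,|\mathcal R|-\lambda P\}=O(P/d). \tag{1}$$
Its *gain* at $u$ is $e^{-\lambda}-Pr(u\text{ is not covered})$. For example, a *Poisson sample with means $\lambda y_S$*, which has independent Poisson multiplicities, is a scheme with gain zero.

A function $f$ on the elements is *attainable* at a given intensity if some scheme has gain at least $cf(u)$ at every $u$, where $c>0$ is an absolute constant. The function may take negative values. A sum of $O(1)$ attainable functions with positive constant coefficients is attainable. Indeed, if scheme $i$ has gain at least $a_if_i$, then choosing it with probability proportional to $\lambda_i/a_i$ attains $\sum_i\lambda_if_i$.

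**Lemma 1** *Let $F$ be a polynomial of degree at most $k$ in independent uniform signs, with values in a Euclidean space, where $1\le k=O(1)$. If $t\ge(\ln d)^k(E|F|^2)^{1/2}$, then*
$$E\big[|F|^2;\ |F|>t\big]\le d^{-20}E|F|^2\qquad\text{and}\qquad Pr(|F|>t)\le d^{-20}.$$

*Proof.* Hypercontractivity gives $(E|F|^q)^{1/q}\le q^{k/2}(E|F|^2)^{1/2}$ for $q\ge2$ [12, Theorem 9.21]. The vector case follows from the scalar one by Minkowski's inequality. Apply Markov's inequality with $q=\ln d$. $\square$

Put $\tau=1/4$, and let $(n_T)$ be a Poisson sample with means $\tau y_T$. We call it the *first sample*. Given functions $b_S:\mathcal F\to[-1,1]$, define
$$h_S=\exp\Big(\tau\sum_Ty_Tb_S(T)\Big)\prod_T(1-b_S(T))^{n_T}. \tag{2}$$
Let $E_u$ denote expectation over the first sample, conditioned on its not covering $u$.

**Lemma 2** *We have $Eh_S=1$ and $Eh_Sh_{S'}=e^{\tau\langle b_S,b_{S'}\rangle}$. For any members $S_1,\dots,S_j$, not necessarily distinct,*
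$$E_u\prod_ih_{S_i}=\exp\Big(\sum_is_i+\sum_{I\subseteq[j],\,|I|\ge2}\kappa_I\Big),$$
*where*
$$s_i=\tau\sum_{T\ni u}y_Tb_{S_i}(T),\qquad \kappa_I=(-1)^{|I|}\tau\sum_{T\not\ni u}y_T\prod_{i\in I}b_{S_i}(T).$$

*Proof.* A Poisson variable $N$ of mean $\mu$ satisfies $Ea^N=e^{\mu(a-1)}$. Apply this to each $n_T$ and expand $\prod_i(1-b_{S_i}(T))$. The conditioning sets $n_T=0$ for $T\ni u$ and leaves the other multiplicities unchanged. $\square$

### 3.2 From kernels to schemes

**Lemma 3** *For every bounded kernel $\beta$, the function $\langle\beta\rangle_u$ is attainable at intensity $1/2$.*

*Proof.* Let $\rho=\beta^2$, and use (2) with $b_S=\alpha\beta\delta_S$ for a constant $0<\alpha\le1$. Add to the first sample a Poisson sample with means $\tau y_Sh_S$. The expected multiplicities are $y_S/2$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\sum_Sy_Sh_S\le\sum_{S,S'}y_Sy_{S'}|\rho(S,S')|\le P^{3/2}, \tag{3}$$
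so (1) holds.

Put $H=\sum_{S\ni u}y_Sh_S-1\ge-1$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$, the element $u$ is uncovered with probability
$$e^{-1/2}E_ue^{-\tau H}\le e^{-1/2}(1-\tau E_uH+E_uH^2).$$
Draw $S_1,S_2$ independently at $u$ and write $\kappa=\kappa_{\{1,2\}}=\tau\alpha^2(\rho-\rho^u)(S_1,S_2)$. Lemma 2 gives
$$E_uH=E(e^{s_1}-1)\ge\tau\alpha\langle\beta\rangle_u,$$
$$E_uH^2=E\big[(e^{s_1}-1)(e^{s_2}-1)+e^{s_1+s_2}(e^\kappa-1)\big]\le E\kappa+O(Es_1^2+E\kappa^2).$$
Both $E\kappa$ and $Es_1^2$ are at most $\alpha^2\langle\rho\rangle_u$. Entrywise products of positive semidefinite kernels are positive semidefinite, so $E\kappa^2\le\alpha^2\langle\rho\circ\rho\rangle_u$. Hence the gain is at least
$$e^{-1/2}\tau^2\alpha\langle\beta\rangle_u-C\alpha^2\big(\langle\rho\rangle_u+\langle\rho\circ\rho\rangle_u\big) \tag{4}$$
for an absolute constant $C$. We consider three cases.

**Case 1** The kernel $\beta$ is positive semidefinite and has nonnegative entries. Then $\langle\rho\circ\rho\rangle_u\le\langle\rho\rangle_u\le\langle\beta\rangle_u$, and a small $\alpha$ proves the claim.

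**Case 2** The kernel $\beta$ is positive semidefinite. We still have $\langle\rho\rangle_u\le\langle\beta\rangle_u$, so a small $\alpha$ absorbs this term. Cancel the last term of (4) by applying Case 1 to $\rho\circ\rho$.

**Case 3** The kernel $\beta$ is arbitrary. Cancel both error terms by applying Case 2 to $\rho$ and $\rho\circ\rho$. $\square$

The next lemma supplies the factor $\sqrt{\ln d}$. Put $\eta=d^{-1/200}$.

**Lemma 4** *If $\|\beta\|_{\rm row}\le1$ and $\|\beta\|_{\max},\|\beta\|_{\rm op}\le\eta$, then $\sqrt{\ln d}\,\langle\beta\rangle_u-1/d$ is attainable at intensity $1/2$.*

*Proof.* Put
$$\rho=\beta^2,\qquad k=\eta^{-1/4},\qquad q=2400,\qquad \theta=\sqrt{\ln d}/q .$$
Thus $k^q=d^3$ and $\|\rho\|_{\rm row}\le\eta$. Call $S,S'$ *near* if $|\rho(S,S')|>1/k$. The family $N(S)$ of members near $S$ has total weight $y(N(S))\le k^2\eta^2=\eta^{3/2}$. Define
$$\iota_S=e^{-\tau k\,y(N(S))}\in[1/2,1],\qquad b_S=\theta\beta\delta_S/\iota_S,$$
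and let $h_S$ be given by (2).

*The scheme.* Independently of the first sample, take a Poisson sample of *candidates* with means $\tau ky_S$. A candidate is *isolated* if no other candidate is near it. Independently keep each isolated candidate $S$ with probability $\min\{1,h_S/k\}$, and each other candidate with probability $1/k$. Output the first sample and the kept candidates.

The expected multiplicities are at most $y_S/2$. To check (1), let $M$ be the sum of the keeping probabilities before truncation at 1. Then $EM=\tau P$. Lemma 2 gives $|\operatorname{Cov}(h_S,h_{S'})|\le d|\rho(S,S')|$, so $\operatorname{Var}M=O(dP^{3/2})$ as in (3). Since $P\ge d^6$, condition (1) follows.

*The error terms.* Let $\rho_0$ be $\rho$ with its entries on near pairs replaced by zero. Put
$$\omega(S,S')=1[S,S'\text{ are near}]+k\,y(N(S)\cap N(S')),$$
$$\Gamma_u=\langle\rho\rangle_u+\langle\rho\circ\rho\rangle_u+\langle\beta\circ\beta\rangle_u+\langle\omega\rangle_u+k\langle\rho_0\circ\rho_0\rangle_u .$$
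All five summands are nonnegative. The kernels $\beta\circ\beta$, $\omega/2$ and $k\rho_0\circ\rho_0$ have entries and row sums at most 1. The kernel $\theta^2\rho_0$ is also bounded: its entries are at most $\theta^2/k$ in absolute value, its rows have norm at most $\theta^2\eta$, and $\rho-\rho_0$ has row sums at most $k\eta^2$.

By Lemma 3, both $\Gamma_u$ and $\theta^2\langle\rho_0\rangle_u$ are attainable. It therefore suffices to show that our scheme has gain at least
$$e^{-1/2}\Big(\tau^2\theta\langle\beta\rangle_u-\tfrac12\tau^3\theta^2\langle\rho_0\rangle_u-\Gamma_u\Big)-O(d^{-2}). \tag{5}$$
Call a quantity *negligible* if its absolute value is $\tilde O(k^{-1/2})\Gamma_u$.

*Inclusion–exclusion.* Let $\pi$ be the probability that no kept candidate contains $u$, given that the first sample does not cover $u$. Put $J=2\lceil\ln d\rceil$. For $j\le J$, draw $S_1,\dots,S_j$ independently at $u$ and add them to the candidates. Let $A\subseteq[j]$ index those that are then isolated. The Bonferroni inequality and the Mecke formula for Poisson samples [11, Theorem 4.4] give
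$$\pi\le\sum_{j=0}^J\frac{(-\tau)^j}{j!}\,E\,E_u\prod_{i\in A}\min\{k,h_{S_i}\}. \tag{6}$$

In the notation of Lemma 2, $|s_i|\le\theta\eta$. For a pair $I$ that is not near, $|\kappa_I|\le\theta^2(1/k+\eta^2)$. For $|I|=t\ge3$ we have $|\kappa_I|\le(2\theta)^t\eta^{t-2}$. The last bounds sum to $\tilde O(\eta)$ over all such subsets of any list of $O(\ln d)$ sets.

Removing the minima from the product in (6) changes it by at most $\sum_{i\in A}(h_{S_i}/k)^q\prod_{i'\in A}h_{S_{i'}}$. Apply Lemma 2 to the list in which $S_i$ appears $q+1$ times. Pairs of these copies contribute at most $\binom{q+1}2\theta^2\le\ln d$ to the exponent, and everything else contributes $o(1)$. Since $k^q=d^3$, removing the minima changes (6) by $O(d^{-2})$.

*Expansion of one term.* Put $s=\sum_{i\in A}s_i$ and $\kappa=\sum_{I\subseteq A,|I|\ge2}\kappa_I$. Then $|s|=\tilde O(\eta)$ and $|\kappa|=\tilde O(1/k)$, so
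$$E_u\prod_{i\in A}h_{S_i}=e^{s+\kappa}=1+s+\frac{s^2}2+\kappa+O\big(k^{-1/2}s^2+k^{1/2}\kappa^2\big). \tag{7}$$
The following three estimates show that the remainder has negligible expectation.

- We have $Es_i^2\le\theta^2\|\beta1_u\|^2=\theta^2\langle\rho\rangle_u$.

- For $I=\{i,i'\}\subseteq A$,
$$\kappa_I=\frac{\tau\theta^2(\rho_0-\rho^u)(S_i,S_{i'})}{\iota_{S_i}\iota_{S_{i'}}}. \tag{8}$$
Since $\rho^u(S,S')^2\le\eta^2\rho^u(S,S)$, the right side has second moment $\tilde O(\langle\rho_0\circ\rho_0\rangle_u+\eta^2\langle\beta\circ\beta\rangle_u)$.

- For $|I|=t\ge3$, with $S$ drawn at $u$,
$$E\kappa_I^2\le(2\theta)^{2t}\sum_{T,T'}y_Ty_{T'}\big|E\,\beta(S,T)\beta(S,T')\big|^t\le(2\theta)^{2t}\eta^{2t-4}\langle\rho\circ\rho\rangle_u .$$
By Minkowski's inequality, $\sum_{|I|\ge3}|\kappa_I|$ has second moment $\tilde O(\eta^2)\langle\rho\circ\rho\rangle_u$.

Now write $s+s^2/2+\kappa=\sum_I1[I\subseteq A]F_I$, where $F_I$ depends only on the sets indexed by $I$. We use (8) for pairs, so that $\sum_I\max|F_I|=\tilde O(1/k)$.

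If no two of $S_1,\dots,S_j$ are near, the conditional probability of $I\subseteq A$ is $\exp(-\tau k\,y(\bigcup_{i\in I}N(S_i)))$. Hence in all cases
$$\Big|Pr(I\subseteq A\mid S_1,\dots,S_j)-\prod_{i\in I}\iota_{S_i}\Big|\le\sum_{i<i'\le j}\omega(S_i,S_{i'}).$$
We may thus replace $1[I\subseteq A]$ by $\prod_{i\in I}\iota_{S_i}$ at a negligible cost. These factors cancel the denominators in $b_{S_i}$. A term with $|I|=t\ge3$ then has expectation
$$(-\theta)^t\tau\sum_{T\not\ni u}y_T\big((\beta1_u)(T)\big)^t,$$
whose absolute value is at most $\theta^t\eta^{t-2}\langle\rho\rangle_u$. Together these terms are negligible.

Put $\mu_1=E\iota_{S_1}s_1=\tau\theta\langle\beta\rangle_u$ and $\mu_2=E\iota_{S_1}s_1^2\ge\mu_1^2$. Up to a negligible error, (7) has expectation
$$1+j\Big(\mu_1+\frac{\mu_2}2\Big)+\binom j2\big(\mu_1^2+\tau\theta^2\langle\rho_0-\rho^u\rangle_u\big).$$
Substitute this in (6). Extending the sum of these main terms to infinity costs $O(d^{-2})$, and gives
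$$\pi\le e^{-\tau}\Big(1-\tau\mu_1-\frac\tau2\mu_2+\frac{\tau^2}2\mu_1^2+\frac{\tau^3\theta^2}2\langle\rho_0-\rho^u\rangle_u\Big)+o(1)\Gamma_u+O(d^{-2}).$$
The gain is $e^{-1/2}-e^{-\tau}\pi$. Since $\mu_2\ge\mu_1^2$ and $\langle\rho^u\rangle_u\ge0$, we obtain (5). $\square$

### 3.3 Construction of the kernel

We spend the other half of the budget on a random *base*. From it we build a kernel for Lemma 4 that favours the elements left uncovered by the base. Put
$$r=12,\qquad \ell=1000,\qquad m=(2\ell+2)r,\qquad D=d^{1/1000},\qquad p=d^{-1/50}.$$

Take $m$ independent Poisson samples with means $y_S/m$, called *pools*. Give every copy of a set in every pool an independent uniform sign. The base consists of the copies with sign $-1$, so it is a Poisson sample with means $y_S/2$. The indicator that it does not cover $u$ is
$$\psi_u=\prod_{R\ni u}\frac{1+\operatorname{sign}(R)}2,$$
where $R$ ranges over the copies in the pools. Suppose we add to the base a scheme of intensity $1/2$ that depends on the pools and signs and has conditional gain $g$. The result is a scheme of intensity 1 with gain $E[\psi_ug(u)]$.

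If exactly one copy in pool $i$ contains $u$, call it the $i$th *label* of $u$. For nonempty $I\subseteq[m]$, partition the elements that have labels in all positions of $I$ according to these labels. The parts are the *$I$-cells*. For a cell $K$, let $\chi_K$ be the product of the signs of its labels.

If $\nu(u)$ copies contain $u$, then
$$E[\psi_u\chi_K\mid\text{pools}]=\begin{cases}2^{-\nu(u)}&\text{if all labels of }K\text{ contain }u,\\0&\text{otherwise.}\end{cases} \tag{9}$$

Let $K_i(u)$ be the $[i]$-cell containing $u$, or the empty set if there is none. With the convention $0/0=0$, put
$$\varphi_i(u)=E\frac{|K_{i+1}(u)|}{\sqrt{|K_i(u)|}},\qquad V(S,T)=\frac{|S\cap T|}d .$$
Note that $\langle V\rangle_u=\frac1d\sum_vc(u,v)^2$. The next lemma handles elements for which one of these quantities is large.

**Lemma 5** *The function $\langle V\rangle_u$ and the functions $\dfrac{\varphi_i(u)}{\sqrt d\,(\ln d)^r}-\dfrac1d$ for $1\le i<r$ are attainable at intensity 1.*

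*Proof.* The kernel $V$ has entries and row sums at most 1. Apply Lemma 3 and add an independent base.

For the second claim, let $\alpha=(\ln d)^{-r}$. Summing over $[i]$-cells, define
$$Z_S=\alpha\sum_K\chi_K\frac{|S\cap K|}{\sqrt{d|K|}},\qquad \gamma(S,T)=\sum_K\frac{|S\cap K|\,|T\cap K|}{d|K|}.$$
The kernel $\gamma$ has entries and row sums at most 1. Given the pools, $EZ_SZ_T=\alpha^2\gamma(S,T)$.

Let $\bar Z_S$ be the point of $[-1,1]$ nearest to $Z_S$. Lemma 1 gives $E(Z_S-\bar Z_S)^2\le d^{-20}$. Reversing all signs in the first pool shows that $E\bar Z_S=0$. Add to the base a Poisson sample with means $y_S(1+\bar Z_S)/2$. This is a scheme of intensity 1, because $E(\sum_Sy_SZ_S)^2\le P$.

With $H=\sum_{S\ni u}y_S\bar Z_S$, its gain is at least $\frac12e^{-1/2}E[\psi_uH]-EH^2$. By (9), every cell contributes nonnegatively to $E[\psi_uZ_S]$, so we may keep only the contribution of $K_i(u)$. Given the first $i$ pools, if $K_i(u)$ is nonempty then
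$$E[\psi_u\chi_{K_i(u)}]\ge2^{-r},\qquad E|K_{i+1}(u)|\le\sum_{v\in K_i(u)}c(u,v)=\sum_{S\ni u}y_S|S\cap K_i(u)|.$$
Therefore
$$E[\psi_uH]\ge2^{-r}\alpha\varphi_i(u)/\sqrt d-d^{-10}.$$
Finally, $EH^2\le E\langle\gamma\rangle_u+O(d^{-20})$. The function $E\langle\gamma\rangle_u$ is attainable: sample $\gamma$, apply Lemma 3, and add an independent base. This cancels the loss. $\square$

Call $u$ *light* if $\langle V\rangle_u\le d^{-1/3}$. Call it *typical* if, in addition, $\varphi_i(u)\le(\ln d)^{r+1}$ for all $i<r$. The algorithm needs to recognize only the light elements.

An $[m]$-cell is *good* if, for every $I$ of size $r$, the $I$-cell containing it has at most $D$ elements. Delete the elements that are not light from the good cells, and let $\mathcal K$ consist of the nonempty sets that remain. They keep their labels and signs $\chi_K$. They are disjoint, have size at most $D$, and satisfy the following property:
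$$\text{at most }D\text{ members of }\mathcal K\text{ have given labels in }r\text{ given positions.} \tag{10}$$

Two sets form a *loose* pair if they share at most $d^{3/4}$ elements. For $K\in\mathcal K$, put $M_K(S,T)=1$ if

- $S\cap T\cap K\ne\emptyset$,
- the pair $S,T$ is loose, and
- each of $S,T$ forms a loose pair with every label of $K$.

Otherwise put $M_K(S,T)=0$. Row $S$ of $M_K$ has sum at most $|S\cap K|$, so $\|M_K\|_{\rm op}\le D$. Define
$$X=\frac1{\sqrt d}\sum_{K\in\mathcal K}\chi_KM_K,\qquad W=\frac1d\sum_{K\in\mathcal K}M_K^2 .$$
Given the pools, the $\chi_K$ are orthonormal, so $EX^2=W$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $W$ with eigenvalue greater than $p$. Put
$$Q=\mathrm{Id}-\Pi,\qquad Y=QXQ .$$
The projection depends on the pools but not on the signs.

**Lemma 6** *There is an absolute constant $c_4>0$ such that, for every $u$,*
$$\sqrt{\ln d}\;E[\psi_u\langle Y\rangle_u]\ge c_4\varepsilon_d\,1[u\text{ is typical}]-\langle V\rangle_u-d^{-0.9}.$$

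*Proof.* Pointwise, $0\le M_K1_u\le\sum_{v\in K}c(u,v)1_v$. Thus $\|M_K1_u\|^2\le D\sum_{v\in K}c(u,v)^2$, and
$$\|\Pi1_u\|^2\le\langle W\rangle_u/p\le D\langle V\rangle_u/p .$$
Also $|\langle QM_KQ\rangle_u-\langle M_K\rangle_u|\le2D\|\Pi1_u\|$.

If $\nu_i$ copies in pool $i$ contain $u$, the numbers (9) sum over $\mathcal K$ to at most $\prod_i\nu_i2^{-\nu_i}\le1$. Replacing $Y$ by $X$ therefore changes the left side of the claim by at most
$$2\varepsilon_d\big(D^3\langle V\rangle_u/p\big)^{1/2}\le\langle V\rangle_u+\varepsilon_d^2D^3/p\le\langle V\rangle_u+d^{-0.9}.$$

By (9), every $K$ contributes nonnegatively to $E[\psi_u\langle X\rangle_u]$. It remains to find a contribution of order $1/\sqrt d$ when $u$ is typical.

Put $L=(\ln d)^{r+2}$. By Markov's inequality, with probability $1-o(1)$ we have $|K_{i+1}(u)|\le L\sqrt{|K_i(u)|}$ for all $i<r$. Since $|K_1(u)|\le d$, this implies
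$$|K_r(u)|\le L^2d^{1/2048}\le D .$$
By symmetry, the same holds for each of the $\binom mr$ choices of $r$ pools. So $u$ lies in an $[m]$-cell that is not good with probability $o(1)$.

All $m$ labels of $u$ exist with probability $e^{-1}m^{-m}$. On this event $\nu(u)=m$, and the labels are independent sets drawn at $u$. Two independent sets drawn at $u$ fail to be loose with probability at most $d^{1/4}\langle V\rangle_u=o(1)$. Hence the cell of $u$ contributes at least
$$2^{-m}\big(e^{-1}m^{-m}-o(1)\big)/\sqrt d.\qquad\square$$

The kernel $Y$ need not satisfy the assumptions of Lemma 4, but it is very close to one that does.

**Lemma 7** *From the pools and signs one can compute a kernel $\beta$ with $\|\beta\|_{\rm row}\le1$ and $\|\beta\|_{\max},\|\beta\|_{\rm op}\le\eta$ such that $E|3\langle\beta\rangle_u-\langle Y\rangle_u|=O(d^{-3})$ for every $u$.*

*Proof.* Fix the pools and a member $S$. All expectations are over the signs.

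*The projection.* Let $\hat S$ be the union of the members of $\mathcal K$ that meet $S$. Then $|\hat S|\le dD$ and $0\le W(S,T)\le D|\hat S\cap T|/d$. Every $v\in\hat S$ is light, so the Cauchy–Schwarz inequality gives $\sum_{v'\in\hat S}c(v,v')\le d^{1/3}|\hat S|^{1/2}$. Consequently
$$\|W\delta_S\|^2\le\frac{D^2}{d^2}\sum_{v,v'\in\hat S}c(v,v')\le D^{7/2}d^{-1/6}.$$
With $\xi=d^{-0.06}$, it follows that
$$\|\Pi\delta_S\|\le\|W\delta_S\|/p\le\xi,\qquad E\|X\Pi\delta_S\|^2\le\|W\delta_S\|^2/p\le\xi^2. \tag{11}$$

*Rows.* Write
$$\|X\delta_S\|^2=\sum_{K,K'}G(K,K')\chi_K\chi_{K'},\qquad G(K,K')=\langle M_K\delta_S,M_{K'}\delta_S\rangle/d .$$
Only the at most $d$ members with $M_K\delta_S\ne0$ matter. We have
$$0\le G(K,K')\le D/d,\qquad \sum_KG(K,K)\le1,\qquad \sum_{K,K'}G(K,K')\le d^{3/4}.$$
The last bound uses $\sum_KM_K(S,T)\le\min\{|S\cap T|,d^{3/4}\}$. In particular $E\|X\delta_S\|^2\le1$.

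Call $K,K'$ *close* if they share at least $r$ labels. By (10), each member is close to at most $2^mD$ members, including itself. The variance of $\|X\delta_S\|^2$ is the sum of the squared coefficients of its nonconstant monomials. We bound the two kinds of pairs separately.

- If $K,K'$ are not close, their labels differ in at least $r$ positions. In each such position, the monomial $\chi_K\chi_{K'}$ leaves two choices for the label of $K$. Together with $K$, it determines $K'$. By (10), these pairs contribute $O(D^2/d)$ to any one coefficient. Their total contribution is at most $d^{3/4}$.

- For close pairs, fix a copy $R$ occurring in the monomial. It is a label of $K$ or $K'$, so $|S\cap R|\le d^{3/4}$. Thus at most $d^{3/4}$ relevant members have this label, and close pairs contribute $O(D^2d^{-1/4})$ to any one coefficient. Their total contribution is $O(D^2)$.

The variance is therefore $O(D^4d^{-1/4})$. Since $\|Y\delta_S\|\le\|X\delta_S\|+\|X\Pi\delta_S\|$, Lemma 1 and (11) give
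$$E\|Y\delta_S\|^2\le4,\qquad Pr(\|Y\delta_S\|>5/2)=O(d^{-20}). \tag{12}$$

*Entries.* We have
$$Y(S,T)=X(S,T)-\langle\Pi\delta_S,X\delta_T\rangle-\langle XQ\delta_S,\Pi\delta_T\rangle .$$
By (11), $(EY(S,T)^2)^{1/2}\le d^{-1/8}+3\xi$. Lemma 1 and (12) now give
$$\sum_Ty_TE\big[Y(S,T)^2;\ |Y(S,T)|>\eta/2\big]=O(d^{-20}). \tag{13}$$

*Operator norm.* Colour $\mathcal K$ with $\Lambda=\lceil2^mD\rceil$ colours so that distinct close members get different colours. Among at most $2\ell+2$ distinct members of one colour, each has a label shared with none of the others, since $(2\ell+1)(r-1)<m$. Their signs are therefore independent.

Put $A_K=QM_KQ/\sqrt d$, and let $Y_a$ be the sum of $\chi_KA_K$ over the members of colour $a$. We have
$$\sum_KA_K^2\preceq QWQ\preceq p\,\mathrm{Id},\qquad \sum_K\|A_K\delta_S\|^2\le4 .$$
We claim that
$$E\|Y_a^{\ell+1}\delta_S\|^2=O(p^\ell). \tag{14}$$

The argument is the one behind the operator Khintchine inequality [4]. By the moment–cumulant formula, the left side is a linear combination, with constant coefficients, of sums
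$$\sum\langle\delta_S,A_{K_1}\cdots A_{K_{2\ell+2}}\delta_S\rangle .$$
There is one sum for each partition of the $2\ell+2$ positions into blocks of size at least two. It runs over the sequences of members of colour $a$ that are constant on each block.

Each sum can be written using a product of operators, with one auxiliary tensor factor for each block. Read the positions from the right. The first position of a block applies $f\mapsto\sum_KA_Kf\otimes e_K$, where the $e_K$ are orthonormal. Its last position applies the adjoint map, and its other positions apply $f\otimes e_K\mapsto A_Kf\otimes e_K$. All these maps have norm at most $\sqrt p$. The two outermost maps, acting on $\delta_S$, give vectors of norm at most 2. So each sum has absolute value at most $4p^\ell$, which proves (14).

Obtain $Y_a'$ from $Y_a$ by replacing with zero every eigenvalue of absolute value greater than $\eta/\Lambda$. Then
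$$E\|(Y_a-Y_a')\delta_S\|^2\le(\Lambda/\eta)^{2\ell}E\|Y_a^{\ell+1}\delta_S\|^2=O(d^{-8}).$$
Hence $Y'=\sum_aY_a'$ satisfies
$$\|Y'\|_{\rm op}\le\eta,\qquad E\|(Y-Y')\delta_S\|^2\le d^{-7}. \tag{15}$$

*Removal of exceptions.* Let $Y''$ consist of the entries of $Y'$ of absolute value greater than $\eta$, with zeros elsewhere. At each entry, the square of $Y''$ is at most $4Y^2\,1[|Y|>\eta/2]+4(Y-Y')^2$. By (13) and (15), $E\|Y''\delta_S\|^2=O(d^{-7})$.

Call $S$ *bad* if $\|Y'\delta_S\|>3$ or $\|Y''\delta_S\|>\eta$. By the last estimate, (12) and (15), this has probability $O(d^{-6})$. Let $\beta$ be $(Y'-Y'')/3$ with the bad rows and columns replaced by zero.

The bounds on its entries and rows are immediate. Each row of $Y''$ that is not bad has sum at most $\|Y''\delta_S\|^2/\eta\le\eta$. The Schur test and (15) thus give $\|\beta\|_{\rm op}\le2\eta/3$. Finally,
$$|3\langle\beta\rangle_u-\langle Y\rangle_u|\le\sum_{S\ni u}y_S\big(\|(Y-Y')\delta_S\|+\|Y''\delta_S\|+2\cdot1[S\text{ is bad}]\big),$$
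and the right side has expectation $O(d^{-3})$. $\square$

### 3.4 Evaluation of expectation

*Proof of Theorem 1.* Sample the base, compute $\beta$ by Lemma 7, and add the scheme of Lemma 4. By Lemmas 6 and 7, this attains
$$c_4\varepsilon_d\,1[u\text{ is typical}]-\langle V\rangle_u-O(d^{-0.9})$$
at intensity 1. Combining it with Lemma 5, we attain
$$c_4\varepsilon_d\,1[u\text{ is typical}]+\langle V\rangle_u+\sum_{i<r}\frac{\varphi_i(u)}{\sqrt d\,(\ln d)^r}-O(d^{-0.9}).$$
If $u$ is not typical, the second or third term is at least $(\ln d)/\sqrt d$. We therefore have a scheme $\mathcal R$ with gain $\Omega(\varepsilon_d)$ at every element.

If $|\mathcal R|>P$, keep $P$ of its copies, chosen uniformly at random. By (1), this lowers each covering probability by $O(1/d)$. $\square$

We can now prove the main result.

**Theorem 2** *There is an absolute constant $c_1>0$ with the following property. Fix $d\ge2$, and consider instances of CC-MAX SAT in which each variable occurs in at most $d$ clauses without negations. The algorithm of Section 2 runs in polynomial time, always returns a feasible assignment, and has expected value at least $(1-e^{-1}+c_1\varepsilon_d)$ times the optimum.*

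*Proof.* Feasibility and the running time follow from the description and Theorem 1. We may assume $P\ge(4d)^6$. Put
$$\Delta=\sum_{\text{core }j}w_j(1-z_j)+\sum_{\text{other }j}w_jz_j .$$
We first show that Step 2 has expected value at least
$$(1-e^{-1})F^*+\Delta/10. \tag{16}$$
Fix a clause $C_j$.

**Case 1** The clause has no negations. It is satisfied with probability at least $1-e^{-z_j}$. The concave function $1-e^{-z}-(1-e^{-1})z$ vanishes at 0 and 1 and exceeds $0.05$ at $1/2$. So it is at least $\min\{z,1-z\}/10$ on $[0,1]$.

**Case 2** The clause has a negation. We claim that it is false with probability at most $0.7e^{-z_j}$. Put $b=\sum_{i\in I_j^+}y_i$. No index of $I_j^+$ is drawn with probability at most $e^{-b}$, which proves the claim if $b\ge2$.

Suppose that $b<2$, and condition on this event. The draws remain independent, so the events that the different indices are drawn are negatively associated [7]. All of $I_j^-$ is therefore drawn with probability at most
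$$\prod_{i\in I_j^-}\big(1-e^{-y_i}+O(1/P)\big)\le\prod_{i\in I_j^-}0.7e^{-(1-y_i)}.$$
Here we used $(1-e^{-a})e^{1-a}\le e/4<0.68$. The claim follows. By concavity, the clause is satisfied with probability at least $1-0.7e^{-z_j}\ge0.74z_j$. The two cases prove (16).

In Step 4, the pieces added to $A_j$ in Step 3 have total weight $1-z_j$. One of them is selected with probability at most $1-z_j$. So a core clause is satisfied with probability at least $1-e^{-1}+c_3\varepsilon_{4d}-(1-z_j)$. The core clauses have total weight at least $F^*-\Delta$. Hence Step 4 has expected value at least
$$(1-e^{-1}+c_3\varepsilon_{4d})F^*-2\Delta. \tag{17}$$

Averaging (16) and (17) with weights $20/21$ and $1/21$ gives $(1-e^{-1}+c_3\varepsilon_{4d}/21)F^*$. Since $F^*$ is at least the optimum and $\varepsilon_{4d}\ge\varepsilon_d/2$, the theorem follows. $\square$

## 4 Hardness of approximation

We use the following standard consequence of the PCP theorem and parallel repetition [14]; see [8] for the regular starting instances. A Label Cover instance is a biregular bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge. A labelling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every fixed $0<\delta<1/2$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can be satisfied. The alphabets can be taken of size $\delta^{-O(1)}$.

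**Theorem 3** *There is an absolute constant $c_2$ such that the following holds for every sufficiently large $d$. Unless $NP\subseteq BPP$, no randomized polynomial-time algorithm has expected performance guarantee $1-e^{-1}+c_2\varepsilon_d$ for CC-MAX SAT with unit weights, no negations, and at most $d$ occurrences of each variable.*

*Proof.* Take $\delta=d^{-7}$. Introduce variables $x_{a,\sigma}$ for $a\in A$ and $\sigma\in\Sigma_A$, and put $P=|A|$. Generate a random clause as follows. Choose a uniform $b\in B$, independent uniform neighbours $a_1,\dots,a_d$ of $b$, and a uniform function $f:\Sigma_B\to[d]$. The clause contains all $x_{a_i,\sigma}$ with $f(\pi_{a_ib}(\sigma))=i$.

Each variable appears with probability at most $1/P$. A labelling that satisfies all edges gives a feasible assignment that satisfies every possible clause.

Suppose instead that no labelling satisfies more than a fraction $\delta$ of the edges. Fix a feasible assignment. Let $L_a=\{\sigma:x_{a,\sigma}\text{ is true}\}$ and $t=\sum_i|L_{a_i}|$, so that $Et\le d$. If the sets $\pi_{a_ib}(L_{a_i})$ are pairwise disjoint, the clause is false with probability at least $(1-1/d)^t$.

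Label each $a$ by a random member of $L_a$. Independently, label each $b$ by the image of a random member of the list of a random neighbour. Use arbitrary labels when a list is empty. This labelling shows that, for given $i\ne i'$, the lists of $a_i$ and $a_{i'}$ both have size at most $d^2$ and have intersecting images with probability at most $d^4\delta$. Also $(1-1/d)^t\le e^{-d}$ when $t>d^2$. By Jensen's inequality, the clause is false with probability at least
$$E(1-1/d)^t-e^{-d}-d^6\delta\ge e^{-1}-O(1/d).$$

Now sample $N=\lfloor Pd/2\rfloor$ independent clauses. Keep only the first $d$ occurrences of each variable, and discard empty clauses.

In the satisfiable case, a given true variable of a given clause occurs in $d$ other clauses with probability $e^{-\Omega(d)}$, by the Chernoff bound. Hence the optimum is at least $(1-1/d)N$ with probability at least $0.99$.

In the other case, deleting occurrences cannot help. There are at most $(e|\Sigma_A|)^P=e^{O(P\ln d)}$ feasible assignments. By Hoeffding's inequality and a union bound, the optimum is at most $(1-e^{-1}+O(\varepsilon_d))N$ with probability at least $0.99$.

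For sufficiently large $c_2$, the best of $O(d)$ runs of the assumed algorithm distinguishes the two cases. $\square$

The order $\varepsilon_d$ in Theorem 1 is optimal without any complexity assumption. Take $dP$ sets of weight $1/d$, and put each of $\lfloor Pd/2\rfloor$ elements into $d$ distinct random sets. Any fixed $P$ sets miss an element with probability $e^{-1}-O(1/d)$. By the same union bound, with high probability no $P$ sets cover more than a fraction $1-e^{-1}+O(\varepsilon_d)$ of the elements. Deleting the elements of sets larger than $d$ removes an expected fraction of only $de^{-\Omega(d)}$.

## 5 Discussion

Assuming $NP\not\subseteq BPP$, the best guarantee of a randomized polynomial-time algorithm for CC-MAX SAT with $d$ occurrences per variable is $1-e^{-1}+\Theta(\sqrt{(\ln d)/d})$ as the fixed parameter $d$ grows. As in [15], a linear relaxation suffices.

The result is asymptotic. Our constant $c_1$ is extremely small, and we claim no improvement for small values such as $d=3$. The exponent of the running time depends on $d$ only through the enumeration in Step 1. It remains open whether this enumeration can be avoided, whether the algorithm can be derandomized, and whether the best advantage divided by $\varepsilon_d$ tends to a limit.
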